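\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{observation}{Observation}
\newtheorem{definition}{Definition}
\newcommand{\fair}[2]{\frac{\text{EF}#1}{\text{inter-EF}#2}}
\DeclareMathOperator{\dist}{dist}

\title{Trading Envy Between the Levels of Delegated Fair Division}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In delegated fair division, indivisible goods are allocated to $k$ centers with $n$ agents each, and the outcome should be fair both among the centers and among all the agents. We ask how many goods must be disregarded at one level to keep envy small at the other. We allow arbitrary additive valuations for the agents and take item-based potential valuations for the centers. For all $n\ge2$ and $k\ge3$, if the agents must be EF1, then the best guarantee for the centers is envy-freeness up to a number of goods between $\Omega(n\sqrt k)$ and $O(n\sqrt{k\log(nk)})$. For fixed $k\ge 3$ this number is $\Theta(n)$. The lower bound persists when the agents disregard a small constant times $\sqrt k$ goods. Once they disregard $O(\sqrt k\log^{3/2}(nk))$ goods, however, the centers can be EF2. This determines the trade-off up to logarithmic factors. Our main tool is an existence theorem for the classic setting: any $N\ge2$ additive agents have an allocation that is exactly EF1 and balances $t\le N^2$ further measures, with values in $[0,1]$ per good, to within $O(\min\{t,\sqrt{t\log N}\})$.
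\end{abstract}

\section{Introduction}

Resources often reach individuals through an intermediary, such as a food bank or a university department. Deligkas, Fasoulakis, Ioannidis, Mancho and Markakis~\cite{DFD} recently modeled this as \emph{delegated fair division}. The agents are partitioned into \emph{centers}, each center derives its valuation from those of its members, and an allocation has to limit envy at both levels.

We focus on their \emph{item-based potential} valuations, under which a center values a set of goods by the largest welfare its members could obtain from it. If agents compare themselves only with members of their own center, then envy-freeness up to one good (EF1) can always be achieved at both levels. If agents also look across centers, which is called \emph{inter-fairness}, the same is shown in~\cite{DFD} for two classes of additive valuations: when the members of each center rank the goods alike, and when they use the same two values.

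Inter-fairness ties the levels together, since the goods of a center can no longer be divided without regard to outsiders. It is then natural to treat the two relaxations as quantities that may be exchanged for each other.
\begin{quote}
\emph{If every agent is willing to disregard $d$ goods, how many goods must the centers disregard?}
\end{quote}
We answer this question for arbitrary additive valuations and at least three centers, up to logarithmic factors. The exchange turns out to be abrupt. Relaxing the agents' guarantee does not improve the order of the centers' guarantee until $d$ is about $\sqrt k$, where $k$ is the number of centers. From that point on, two goods suffice for the centers.

\subsection{Contribution}

Consider $k$ item-based potential centers with $n$ additive agents each. As in~\cite{DFD}, we write $\fair{c}{d}$ for envy-freeness up to $c$ goods among the centers and up to $d$ goods among all the agents.

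We begin with impossibility results. In Section~\ref{sec:warm} we show that, for every $k\ge3$, an $\fair{c}{1}$ allocation may require $c\ge n/9-1$. The instance uses only three values, so the bivalued theorem of~\cite{DFD} does not extend to one more value. In Section~\ref{sec:lower} we construct, for all $n\ge2$ and $k\ge4$, an instance in which every $\fair{c}{d}$ allocation satisfies
\[
d+\frac cn>\frac{\sqrt k}{204}.
\]

Our main technical results show that either level can bear almost this entire cost on its own. In Sections~\ref{sec:agents} and~\ref{sec:centers} we prove that every instance admits
\begin{itemize}
\item an $\fair{c}{1}$ allocation with $c=O\bigl(n\min\{k,\sqrt{k\log(nk)}\}\bigr)$, and
\item an $\fair{2}{d}$ allocation with $d=O\bigl(\sqrt k\log^{3/2}(nk)\bigr)$.
\end{itemize}
Neither bound depends on the number of goods. Both are existence results, and we make no claim about running time.

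The first guarantee follows from a statement without centers, Theorem~\ref{thm:public}, which combines exact EF1 with near-equality in several other measures. Its main ingredient is a way to cut a line of goods into nearly equal, nearly contiguous bundles that are EF1 and respect a given priority order. The priorities allow us to combine several such divisions without accumulating envy.

\subsection{Related work}

The technically closest work is that of Dupr\'e la Tour~\cite{Dup}. He considers $N$ agents, $m$ goods and $t$ additional measures, with all values in $[0,1]$. For prime-power $N$, he bounds both the imbalance of the measures and the envy of the agents by $O(\min\{t,\sqrt{t\log N}\})$. For other $N$ he loses a factor of $\log m/\log N$, and he asks whether the prime-power assumption can be removed. For $t\le N^2$, Theorem~\ref{thm:public} gives the prime-power bound on the imbalance for every $N$, and it reduces the envy to EF1. From his proof we take the use of constrained necklace splitting~\cite{JPZ}, dummy agents and prime gaps. Combining EF1 with one additional measure is studied in~\cite{BLLST,BELS}.

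For a prime-power number of agents with monotone valuations, Dupr\'e la Tour and Igarashi~\cite{DI} round necklace splittings to nearly balanced EF2 allocations. Cookson, de Raaij, Dupr\'e la Tour and Shah~\cite{CRDS} obtain balanced EF1 allocations, using continuous \emph{virtual valuations} on a space of lotteries. We also use virtual valuations, but we need two further properties: few intervals per bundle, and priorities. We obtain the latter from slightly unequal budgets, a device of Budish~\cite{Bud}. Our way of combining allocations is due to Biswas and Barman~\cite{BB}.

Discrepancy lower bounds are known for groups whose members all consume the same bundle~\cite{MS,MM,Dup}. The use of Hadamard matrices and complementary valuations in Section~\ref{sec:lower} comes from this literature. We need a different gadget, since members of a center receive separate bundles and ordinarily benefit from having opposite tastes. The example in Section~\ref{sec:warm} was suggested by a result of Bu and Tao~\cite{BT}: for three agents, equal division need not be a lottery over EF1 allocations.

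Finally, Scarlett, Teh and Zick~\cite{STZ} and Lucet, Benabbou, Beynier and Maudet~\cite{LBBM} also study envy at several levels. In their models a group evaluates its own goods by the welfare its members actually receive, so their impossibility results do not apply to potential valuations.

\section{Model and preliminaries}

There are $k\ge2$ centers $C_1,\dots,C_k$ with $n$ agents each, and we let $N=nk$. Each agent $a$ has a nonnegative additive valuation $v_a$ on a set $M$ of $m\ge1$ goods. An \emph{allocation} partitions $M$ into bundles $A_a$, one per agent. A \emph{partial} allocation may leave some goods unallocated, and we call these the \emph{pool}.

We write $G_j=\bigcup_{a\in C_j}A_a$ for the goods of center $C_j$. By~\cite[Lemma~3]{DFD}, the item-based potential valuation of $C_j$ is the additive function $u_j$ with
\[
u_j(g)=\max_{a\in C_j}v_a(g).
\]
Centers have these valuations throughout. Our positive results use only that the $u_j$ are nonnegative and additive. A \emph{measure} is an additive function that gives each good a value in $[0,1]$. All constants hidden by $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

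\subsection{Envy-based fairness concepts}

Some of our lemmas will be applied both to agents and to centers, so we use the word \emph{player} for either.

\begin{definition}
A partial allocation to some players is EF$\rho$ if, for all players $a$ and $b$, one can remove at most $\rho$ goods from the bundle of $b$ so that $a$ values the rest no more than her own bundle. An allocation is $\fair{c}{d}$ if $(G_1,\dots,G_k)$ is EF$c$ for the centers and $(A_a)_a$ is EF$d$ for all $N$ agents.
\end{definition}

Fix for each agent a ranking of $M$ by nonincreasing value. A \emph{top set} is an initial segment of some agent's ranking. For $S,S'\subseteq M$ let
\[
\dist(S,S')=\max_{\text{top sets }I}\bigl|\,|S\cap I|-|S'\cap I|\,\bigr|.
\]
This quantity is subadditive over disjoint unions.

\begin{observation}\label{obs:dist}
If $\dist(S,S')\le\rho$ for an integer $\rho$, then every agent values $S$ at least as much as $S'$ without its $\rho$ best goods.
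\end{observation}

Indeed, the top set ending at her $(j+\rho)$-th best good of $S'$ contains at least $j$ goods of $S$. So her $j$-th best good of $S$ is at least as valuable as that good.

When the players are numbered $1,\dots,h$, we say that bundles $S_1,\dots,S_h$ \emph{respect priorities} if $v_a(S_a)\ge v_a(S_b)$ whenever $a<b$.

\begin{lemma}[following~\cite{LMMS,BB}]\label{lem:extend}
Given an EF$\rho$ partial allocation to additive players, we can permute its bundles and number the players so that the following holds. Adding any EF$\rho$ partial allocation of pool goods that respects priorities gives an EF$\rho$ partial allocation.
\end{lemma}

\begin{proof}
Rotate bundles along envy cycles until none remains. No player loses value and the collection of bundles is unchanged, so EF$\rho$ is preserved. Number the players so that each envies only players with larger numbers. If $a<b$, the new goods do not increase the envy of $a$ towards $b$, and it suffices to remove $\rho$ old goods. If $a>b$, there was no envy, and it suffices to remove $\rho$ new goods.
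\end{proof}

\subsection{Known results that we use}

\begin{enumerate}
\item[(T1)] \emph{Chessboard complexes}~\cite{BLVZ}. The simplicial complex of non-attacking rook placements on a $(2s-1)\times s$ board is $(s-2)$-connected.
\item[(T2)] \emph{Dold's theorem}~\cite{Dold}. Let $p$ be prime. There is no continuous equivariant map from an $\ell$-connected $\mathbb Z_p$-complex to a sphere of dimension at most $\ell$ with a free orthogonal $\mathbb Z_p$-action.
\item[(T3)] \emph{Prime gaps.} The least prime $p\ge h$ satisfies $p\le2h$ by Bertrand's postulate, and $p-h=O(h^{0.525})$ by~\cite{BHP}. Hence there is an absolute $\gamma>0$ such that $1-h/p\le\min\{1/2,h^{-\gamma}\}$ for all $h\ge2$.
\item[(T4)] \emph{Sunflowers}~\cite{ALWZ,BCW}. There is an absolute $\Gamma\ge4$ such that, for all $N,q\ge2$, any family of at least $(\Gamma N\log q)^q$ distinct $q$-sets contains $N$ sets whose pairwise intersections all equal one set, called the core.
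\item[(T5)] \emph{Hoeffding's inequality}~\cite{Hoe}. If $I\subseteq R$ and $S$ is a uniformly random $q$-subset of $R$, then $|S\cap I|$ differs from $q|I|/|R|$ by more than $x$ with probability at most $2e^{-2x^2/q}$.
\item[(T6)] \emph{The Steinitz lemma.} Let $\sigma(t,r)$ be the least number such that any at most $r$ vectors in $[-1,1]^t$ with sum zero can be ordered so that all prefix sums have maximum norm at most $\sigma(t,r)$. Then $\sigma(t,r)\le t$ by~\cite{GS}. Also $\sigma(t,r)=O(\sqrt{t\log(2rt)})$, by Banaszczyk's bound for signed prefix sums~\cite{Ban} and Chobanyan's reduction from orderings to signs~\cite{Cho}; see~\cite{BN} for an exposition.
\end{enumerate}

\section{Warm up: Three centers and three values}\label{sec:warm}

A single good beyond one per agent can already create large envy among the centers.

\begin{theorem}\label{thm:three}
For all $k\ge3$ and $n\ge2$, there is an instance with values in $\{1,2,3\}$ in which every $\fair{c}{1}$ allocation has $c\ge n/9-1$. In particular, $\fair{1}{1}$ allocations need not exist.
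\end{theorem}

\begin{proof}
We may assume $n\ge9$. Take $N+1$ goods, split into classes $M_1,M_2,M_3$ of size at least $\lfloor N/3\rfloor$ each. For $i\le3$, all agents of $C_i$ value each good outside $M_i$ at $2$. One of them, the \emph{leader}, values each good of $M_i$ at $3$, and the others value it at $1$. Agents of any further centers value every good at $1$. Thus $u_i(S)=2|S|+|S\cap M_i|$ for $i\le3$.

Consider an $\fair{c}{1}$ allocation. Some agent has at least two goods. All values are positive, so EF1 rules out an empty bundle. Hence one bundle is a pair and all the others are singletons. Choose $i\le3$ such that the pair is disjoint from $M_i$.

Every agent of $C_i$ values both goods of the pair at $2$, so she needs value at least $2$. Therefore no agent of $C_i$ other than the leader holds a good of $M_i$, and $u_i(G_i)\le2(n+1)+1$. The number of goods of $M_i$ held by some other center $C_j$ is at least
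\[
\frac{\lfloor N/3\rfloor-1}{k-1}\ge\frac{nk-5}{3(k-1)}\ge\frac n3,
\]
so $u_i(G_j)\ge2n+n/3$. Each good is worth at most $3$ to $C_i$, which gives $3c\ge n/3-3$.
\end{proof}

\section{A lower bound on the trade-off}\label{sec:lower}

With more centers, the conflict survives a relaxation for the agents. We use four centers to force a given set of goods to be spread almost evenly over the \emph{individual} bundles. We then choose sets that cannot all be spread evenly.

\begin{theorem}\label{thm:lower}
For all $n\ge2$ and $k\ge4$, there is an instance with values in $\{0,1,2\}$ in which every $\fair{c}{d}$ allocation satisfies $d+c/n>\sqrt k/204$.
\end{theorem}

\begin{proof}
Let $t$ be the largest power of two with $4t\le k$, so $t>k/8$. Let $H$ be a $t\times t$ Hadamard matrix. There is one type of good for each column, with $\lfloor N/2\rfloor$ copies of each type. The signs in a row of $H$ split $M$ into a set and its complement. For each of the resulting $2t$ sets $S$, write $\bar S=M\setminus S$ and $w_S(A)=2|A\cap S|+|A\cap\bar S|$, and create two centers:
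\begin{itemize}
\item in $C_S^+$, every agent has valuation $w_S$;
\item in $C_S^-$, one agent has valuation $w_S$, and the other $n-1$, the \emph{dissenters}, value a bundle $A$ at $|A\cap\bar S|$.
\end{itemize}
Both centers have valuation $w_S$. The agents of the remaining $k-4t$ centers value every good at $1$.

Fix an $\fair{c}{d}$ allocation and put $\delta=d+c/n$. With maxima taken over all agents, let
\[
\alpha_S=\max_a|A_a\cap S|,\qquad U_S=\max_a w_S(A_a),\qquad s=\max_a|A_a|.
\]

\emph{Step 1: the dissenters hold many goods of both kinds.}
By EF$d$, each dissenter of $C_S^-$ holds between $\alpha_{\bar S}-\delta$ and $\alpha_{\bar S}$ goods of $\bar S$. Write $\alpha_S-x_S$ for the average number of goods of $S$ that these dissenters hold.

Every agent with valuation $w_S$ has value at least $U_S-2d$, so $C_S^+$ has value at least $n(U_S-2d)$. By EF$c$, the value of $C_S^-$ is then at least $n(U_S-2\delta)$. Its one non-dissenter contributes at most $U_S$. Since $n/(n-1)\le2$, the dissenters' bundles have average $w_S$-value at least $U_S-4\delta$. Hence
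\begin{equation}\label{eq:one}
U_S-4\delta\le2(\alpha_S-x_S)+\alpha_{\bar S}.
\end{equation}
On the other hand, $U_S$ is at least the average $w_S$-value of the dissenters' bundles in $C_{\bar S}^-$, so
\begin{equation}\label{eq:two}
U_S\ge2(\alpha_S-\delta)+\alpha_{\bar S}-x_{\bar S}.
\end{equation}
Together, \eqref{eq:one} and \eqref{eq:two} give $2x_S\le x_{\bar S}+6\delta$. The same holds with $S$ and $\bar S$ exchanged, and therefore $x_S,x_{\bar S}\le6\delta$.

\emph{Step 2: the largest bundle has nearly average size.}
By Step~1, the dissenters of $C_S^-$ hold on average at least $\alpha_S+\alpha_{\bar S}-7\delta$ goods. In particular,
\begin{equation}\label{eq:three}
\alpha_S+\alpha_{\bar S}-7\delta\le s\le\alpha_S+\alpha_{\bar S}.
\end{equation}
For an agent $a$ with valuation $w_S$, inequality \eqref{eq:two} gives
\[
|A_a|=w_S(A_a)-|A_a\cap S|\ge U_S-2\delta-\alpha_S\ge\alpha_S+\alpha_{\bar S}-10\delta.
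\]
Agents who value every good at $1$ hold at least $s-d$ goods. So in every center the average bundle size is at least $s-10\delta$, and $s\le m/N+10\delta$.

\emph{Step 3: the largest bundle has small discrepancy.}
Let $A$ be a bundle of size $s$, and put $e_S=|A\cap S|-|S|/N$. By \eqref{eq:three},
\[
|A\cap S|\ge s-\alpha_{\bar S}\ge\alpha_S-7\delta\ge|S|/N-7\delta.
\]
Thus $e_S\ge-7\delta$, and likewise $e_{\bar S}\ge-7\delta$. By Step~2, $e_S+e_{\bar S}\le10\delta$. It follows that $|e_S-e_{\bar S}|\le24\delta$.

Let $z_j$ be the number of goods of type $j$ in $A$, minus $\lfloor N/2\rfloor/N$. Then $|z_j|\ge1/3$ for all $j$, and the entries of $Hz$ are the numbers $e_S-e_{\bar S}$. Since $\|Hz\|_2=\sqrt t\,\|z\|_2$, we obtain
\[
24\delta\ge\|Hz\|_\infty\ge\|z\|_2\ge\sqrt t/3.
\]
Hence $\delta\ge\sqrt t/72>\sqrt k/204$.
\end{proof}

\section{EF1 among the agents via Interval Sweeps}\label{sec:agents}

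In the instance above, fairness for the centers forced individual bundles to be balanced. We now show that such balance is compatible with exact EF1.

\begin{theorem}\label{thm:public}
Consider $N\ge2$ agents with nonnegative additive valuations, and $t$ measures, where $1\le t\le N^2$. There is an EF1 allocation of all the goods such that, for each of the measures $\mu$ and all agents $a,b$,
\[
|\mu(A_a)-\mu(A_b)|=O\bigl(\min\{t,\sqrt{t\log N}\}\bigr).
\]
\end{theorem}

The plan is as follows. By (T6), the goods can be placed on a line so that the measure of every interval is nearly proportional to its length. It then suffices to give the agents nearly equal numbers of goods, in few intervals each. One \emph{sweep} does this for most of the goods, and we repeat it on those that are left. To keep the number of sweeps constant, we first allocate all but polynomially many goods in almost identical \emph{packets}.

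\subsection{Dividing a line with priorities}

\begin{lemma}\label{lem:line}
Consider additive players $1,\dots,h$, a prime $p\ge h$, and a set $R$ of $r\ge1$ goods on a line. There are disjoint sets $S_1,\dots,S_h\subseteq R$ that are EF1 and respect priorities, such that each $S_a$ is a union of at most two intervals of goods and $\bigl||S_a|-r/p\bigr|\le4$.
\end{lemma}

\begin{proof}
Identify the goods with the consecutive unit cells of $[0,r]$. A \emph{piece} $F$ is a union of at most two segments of $[0,r]$, and $|F|$ denotes its length. The \emph{cost} $\kappa_F(g)$ of a good $g$ is the length of the part of its cell outside $F$. The cost of a set of goods is the sum of their costs. At most four goods have cost strictly between $0$ and $1$.

Fix budgets $\frac49=\tau_0>\tau_1>\dots>\tau_h=\frac13$, and a number $K$ such that $K(\tau_{a-1}-\tau_a)>v_a(R)$ for every player $a$. The virtual value of a piece $F$ for player $a$ is
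\[
V_a(F)=\max_{S\subseteq R}\Bigl(v_a(S)-K\max\{0,\kappa_F(S)-\tau_a\}\Bigr).
\]
It is a continuous function of the costs. Add dummy players $h+1,\dots,p$ with $V_a\equiv0$.

\emph{Step 1: an envy-free division into pieces of equal length.}
We claim that $[0,r]$ can be cut into $p$ pieces of length $r/p$, one per player, so that each player's piece has maximum virtual value for her among these pieces. This is a form of the theorem of Joji\'c, Panina and \v Zivaljevi\'c~\cite{JPZ}. We include a proof for completeness.

Let $X$ be the chessboard complex with $4p-1$ rows and columns $\mathbb Z_p\times\{1,2\}$. By (T1), it is $(2p-2)$-connected. A point $x\in X$ puts positive weights, with sum $1$, on a set of non-attacking rooks. Cut $[0,r]$ into consecutive segments, one per rook in the order of the rows, with lengths proportional to the weights. For $b\in\mathbb Z_p$, let $F_b(x)$ be the union of the segments of the rooks in columns $(b,1)$ and $(b,2)$. This is a piece, and its length and its costs are continuous in $x$. The group $\mathbb Z_p$ acts on $X$ by shifting the first coordinate of the columns, which shifts the labels of the pieces.

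Fix $\varepsilon>0$. For each player $a$, let $(f_{a,b}(x))_{b\in\mathbb Z_p}$ be the probability vector whose entries are proportional to
\[
\max\Bigl\{0,\;V_a(F_b(x))-\max_{b'}V_a(F_{b'}(x))+\varepsilon\Bigr\}.
\]
Let $L=\{z\in\mathbb R^{\mathbb Z_p}:\sum_bz_b=0\}$, and consider the continuous equivariant map
\[
X\to L\oplus L,\qquad x\mapsto\Bigl(\bigl(|F_b(x)|-r/p\bigr)_b,\ \bigl(\textstyle\sum_{a=1}^pf_{a,b}(x)-1\bigr)_b\Bigr).
\]
The unit sphere of $L\oplus L$ has dimension $2p-3$, and the action on it is free because $p$ is prime. By (T2), the map has a zero. At this zero all pieces have length $r/p$, and the matrix $(f_{a,b})$ is doubly stochastic. Its support contains a perfect matching, which gives every player a piece within $\varepsilon$ of her maximum. Now let $\varepsilon\to0$ along a sequence on which the matching is constant and the points converge. The limit proves the claim. From here on, $F_a$ denotes the piece of player $a$.

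\emph{Step 2: rounding.}
For $a\le h$, let $S_a$ attain the maximum in $V_a(F_a)$. We may assume that $S_a$ contains every good of cost zero. A set of cost above $\tau_{a-1}$ is worse than the empty set, by the choice of $K$. Hence
\begin{equation}\label{eq:budget}
\kappa_{F_a}(S_a)\le\tau_{a-1}\le\tfrac49.
\end{equation}
So $F_a$ covers more than half of the cell of every good in $S_a$, and the sets $S_a$ are disjoint.

The set $S_a$ consists of the fully covered goods and at most four partly covered ones, which gives the bound on its size. The goods that meet a given segment of $F_a$ in positive length are consecutive, and $S_a$ contains all of them except possibly the first and the last. Thus $S_a$ is a union of at most two intervals.

\emph{Step 3: fairness.}
For all $a,b\le h$ and every set $S$ with $\kappa_{F_b}(S)\le\tau_a$, we have
\begin{equation}\label{eq:afford}
v_a(S)\le V_a(F_b)\le V_a(F_a)\le v_a(S_a).
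\end{equation}
If $a<b$, then $\kappa_{F_b}(S_b)\le\tau_{b-1}\le\tau_a$ by \eqref{eq:budget}. So \eqref{eq:afford} applies to $S_b$, and priorities are respected.

For arbitrary $a$ and $b$, recall that at most four goods of $S_b$ have positive cost. If $S_b$ is nonempty, removing its costliest good leaves cost at most $\frac34\cdot\frac49=\frac13\le\tau_a$. So \eqref{eq:afford} applies to the rest of $S_b$, which proves EF1.
\end{proof}

\subsection{Interval Sweeps}

Algorithm~\ref{alg:sweeps} applies Lemma~\ref{lem:line} repeatedly. We call each iteration of its loop a \emph{sweep}. The order in line~\ref{line:order} is arbitrary for now, and we will choose it differently in our two applications.

\begin{algorithm}[h]
\caption{\textsc{Interval Sweeps}}\label{alg:sweeps}
\DontPrintSemicolon
\KwIn{an EF1 partial allocation to $h\ge2$ additive players, with pool $R$}
Let $p$ be the least prime with $p\ge h$\;
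\While{$|R|>9h$}{
Arrange $R$ on a line\label{line:order}\;
Permute the bundles and number the players as in Lemma~\ref{lem:extend}\;
Move the sets $S_1,\dots,S_h$ of Lemma~\ref{lem:line} from $R$ to the respective bundles\;
}
Permute the bundles and number the players as in Lemma~\ref{lem:extend}\;
Allocate $R$ by Round-Robin in the order $1,\dots,h$\;
\end{algorithm}

\begin{lemma}\label{lem:sweeps}
Started with a pool of $r_0$ goods, \textsc{Interval Sweeps} allocates the entire pool and preserves EF1. It performs $O(1+\log(r_0+1)/\log h)$ sweeps. Sweep $\ell=0,1,\dots$ starts with $r_\ell\le9\cdot2^{-\ell}r_0$ goods in the pool, and the final step adds at most $9$ goods to each bundle.
\end{lemma}

\begin{proof}
Round-Robin is EF1 and respects priorities, as do the sets of Lemma~\ref{lem:line}. So EF1 is preserved by Lemma~\ref{lem:extend}. Let $\omega=1-h/p$. A sweep allocates at least $h(r_\ell/p-4)$ goods, so $r_{\ell+1}\le\omega r_\ell+4h$. Since $\omega\le1/2$, this gives $r_\ell\le\omega^\ell r_0+8h$. The bound on the number of sweeps follows from $\omega\le h^{-\gamma}$ in (T3). If sweep $\ell$ takes place, then $8h<8r_\ell/9$, and hence $r_\ell\le9\cdot2^{-\ell}r_0$. The last assertion holds because at most $9h$ goods remain after the loop.
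\end{proof}

\subsection{Packets}

The next lemma groups all but a bounded number of goods into nearly interchangeable packets. The idea of extracting disjoint sets with equal sums from a sunflower goes back to Erd\H os and S\'ark\"ozy~\cite{ES}. Property~(ii) is needed only in Section~\ref{sec:centers}.

\begin{lemma}\label{lem:packets}
Consider $N\ge2$ agents, $t\ge1$ measures and a pool of goods. For some $q=O(t\log(Nt))$, all but $O(Nq\log q)$ of the goods can be partitioned into \emph{layers}, each consisting of $N$ disjoint \emph{packets}, such that:
\begin{enumerate}
\item[(i)] if $W$ and $W'$ are each a union of one packet from every layer, then $|\mu(W)-\mu(W')|\le1/N$ for each of the measures $\mu$;
\item[(ii)] any two packets $Q,Q'$ of the same layer satisfy $\dist(Q,Q')=O(\sqrt{q\log(Nq)})$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $q$ be a sufficiently large constant times $t\log(Nt)$, rounded up, and put $r^*=\Gamma Nq\log q$. We choose the constant so that $q\ge3t(1+\log_2r^*)$. As long as the current pool $R$ has size $r\ge2r^*$, we extract a layer as follows.

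Let $x=\sqrt{q\ln(8Nq)/2}$. Call a $q$-subset $S$ of $R$ \emph{typical} if $|S\cap I|$ is within $x+2$ of $q|R\cap I|/r$ for every top set $I$. At least half of the $q$-subsets are typical. To see this, apply (T5) to the $\lceil jr/q\rceil$ best goods of $R$ for each agent and each $j=0,\dots,q$. With probability at least $1/2$, all these at most $2Nq$ counts are within $x$ of their expectations. Every set $R\cap I$ is sandwiched between two consecutive such sets, whose expected counts differ by at most $2$.

Put $\lambda=r/r^*\ge2$. The choice of $q$ gives $\lambda^q\ge\lambda^{3t}(r^*)^{3t}=r^{3t}$. So the number of typical sets is at least
\[
\tfrac12(r/q)^q=\tfrac12\lambda^q(\Gamma N\log q)^q\ge\tfrac12r^{3t}(\Gamma N\log q)^q.
\]
Classify these sets by the vector $(\lfloor r^2\mu(S)\rfloor)_\mu$. Since $r\ge4q$, there are at most $(qr^2+1)^t\le r^{3t}/2$ classes. By (T4), some class contains a sunflower of $N$ sets. Deleting its core from each set leaves $N$ disjoint nonempty packets. These form the new layer, and the core stays in the pool.

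The core cancels in every difference. Hence two packets of the layer have distance at most $2x+4$, which is (ii), and their measures differ by at most $r^{-2}$. Each layer is extracted at a different pool size $r>N$, so (i) follows from $\sum_{r>N}r^{-2}\le1/N$.
\end{proof}

\subsection{The guarantee at both levels}

\begin{proof}[Proof of Theorem~\ref{thm:public}]
If $m\le N$, give each agent at most one good. Otherwise, let each agent $a$ in turn take a favorite remaining good $g_a$, and put $\theta_a=v_a(g_a)$. On the remaining goods, $v_a/\theta_a$ is a measure. If $\theta_a=0$, then $v_a$ vanishes on these goods and we use the zero measure.

Apply Lemma~\ref{lem:packets} with these $N$ measures and the $t$ given ones. Give each agent $a$ one packet from every layer, and let $W_a$ be the union of her packets. By~(i), $v_a(W_b)\le v_a(W_a)+\theta_a$ for all $a,b$. So removing $g_b$ eliminates any envy towards $b$, and the partial allocation is EF1. In each given measure its bundles differ by at most $2$. As $t\le N^2$, the pool now has $r_0\le N^{O(1)}$ goods.

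Run \textsc{Interval Sweeps} with the agents as players. By Lemma~\ref{lem:sweeps}, it returns an EF1 allocation after $O(1)$ sweeps. In each sweep, let $\bar\mu$ be the average of $\mu$ over the current pool. Order the pool by applying (T6) to the vectors $(\mu(g)-\bar\mu)_\mu\in[-1,1]^t$, where $\mu$ ranges over the given measures.

Write $\sigma=\sigma(t,r_0)$. Every interval $J$ satisfies $|\mu(J)-\bar\mu|J||\le2\sigma$, and so every set $S_a$ added in this sweep satisfies $|\mu(S_a)-\bar\mu|S_a||\le4\sigma$. The sizes of these sets differ by at most $8$, so their measures differ by at most $8\sigma+8$. Permuting the bundles does not change the largest difference between two of them, and the final step increases it by at most $9$. The resulting imbalance is $O(1+\sigma)$, and (T6) gives the stated bound.
\end{proof}

To pass from measures to the removal of goods, we treat each center's best goods separately, as Manurangsi and Suksompong~\cite{MS} do for groups.

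\begin{theorem}\label{thm:agents}
Every instance admits an $\fair{c}{1}$ allocation with $c=O\bigl(n\min\{k,\sqrt{k\log(nk)}\}\bigr)$.
\end{theorem}

\begin{proof}
Let $\Delta\ge1$ be the bound of Theorem~\ref{thm:public} for $N$ agents and $t=2k\le N^2$ measures, rounded up. For each center $C_i$, let $T_i$ consist of its $\min\{m,2N\Delta\}$ most valuable goods, and let $\theta_i=\min_{g\in T_i}u_i(g)$. Apply Theorem~\ref{thm:public} to the measures
\[
S\mapsto|S\cap T_i|\qquad\text{and}\qquad S\mapsto u_i(S\setminus T_i)/\theta_i\qquad(i=1,\dots,k),
\]
where the second is taken to be zero if $\theta_i=0$. The resulting allocation is inter-EF1.

Fix centers $C_i$ and $C_j$. Every agent holds at most $3\Delta$ goods of $T_i$, so $|G_j\cap T_i|\le3n\Delta$. We show that removing these goods eliminates the envy of $C_i$. This is clear if $T_i=M$. Otherwise $|T_i|=2N\Delta$, so every agent holds at least $\Delta$ goods of $T_i$, and
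\[
u_i(G_j\setminus T_i)\le u_i(G_i\setminus T_i)+n\Delta\theta_i\le u_i(G_i).
\]
Thus $c=3n\Delta$ suffices.
\end{proof}

\begin{corollary}\label{cor:main}
For $n\ge2$ and $k\ge3$, let $c^*(n,k)$ be the least $c\ge1$ such that every instance with $k$ centers of $n$ agents admits an $\fair{c}{1}$ allocation. Then
\[
\Omega(n\sqrt k)\le c^*(n,k)\le O\bigl(n\min\{k,\sqrt{k\log(nk)}\}\bigr).
\]
\end{corollary}

\begin{proof}
The upper bound is Theorem~\ref{thm:agents}. If $\sqrt k\ge408$, Theorem~\ref{thm:lower} gives $c^*\ge n\sqrt k/408$. Otherwise, Theorem~\ref{thm:three} gives $c^*\ge\max\{1,n/9-1\}\ge n/18$.
\end{proof}

\section{EF2 among the centers via Interval Sweeps}\label{sec:centers}

We now move the cost to the agents, using the same tools with the roles exchanged. The packets will be almost identical for the centers, so the agents may choose among them freely. The sweeps will be run among the centers.

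\begin{theorem}\label{thm:centers}
Every instance admits an $\fair{2}{d}$ allocation with $d=O\bigl(\sqrt k\log^{3/2}(nk)\bigr)$.
\end{theorem}

\begin{proof}
If $m\le k$, give each center at most one good. Otherwise, we allocate the goods in three separate parts and take their union at the end.

\emph{Part 1: one good per center.}
Each center $C_i$ in turn takes a favorite remaining good $g_i$ and gives it to any of its agents. Put $\theta_i=u_i(g_i)$.

\emph{Part 2: packets.}
Apply Lemma~\ref{lem:packets} to the remaining goods with the $k$ measures $u_i/\theta_i$, using zero if $\theta_i=0$. Here $q=O(k\log N)$, and $r_0=O(Nk\log^2N)$ goods are left over. Two packets of a layer have distance at most some integer $\rho=O(\sqrt k\log N)$.

Starting from empty bundles, distribute the layers among the agents one at a time. Before each layer, permute these bundles and number the agents as in Lemma~\ref{lem:extend}. Then let the agents, in this order, each pick a favorite remaining packet of the layer. These choices respect priorities, and they are EF$\rho$ by Observation~\ref{obs:dist}. So the resulting bundles $W_a$ are EF$\rho$ for the agents. Each $W_a$ consists of one packet from every layer, so Lemma~\ref{lem:packets}(i) gives, for all centers $C_i$ and $C_j$,
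\begin{equation}\label{eq:packets}
\sum_{a\in C_j}u_i(W_a)\le\sum_{a\in C_i}u_i(W_a)+\theta_i.
\end{equation}

\emph{Part 3: the leftover goods.}
Run \textsc{Interval Sweeps} on the $r_0$ leftover goods, with the $k$ centers as players and starting from empty bundles. After $O(\log N)$ sweeps, it returns sets $Y_1,\dots,Y_k$ that are EF1 for the centers.

In each sweep, choose the order of the current pool $R$ so that, for every interval $J$ and every top set $I$,
\begin{equation}\label{eq:random}
\Bigl|\,|J\cap I|-|J|\,\frac{|R\cap I|}{|R|}\Bigr|=O\bigl(\sqrt{|J|\log N}\bigr).
\end{equation}
A uniformly random order has this property with positive probability. This follows from (T5) and a union bound, because there are only $N^{O(1)}$ intervals and $N^{O(1)}$ sets $R\cap I$.

Cut every set added in sweep $\ell$, from left to right, into $n$ \emph{slices} whose sizes differ by at most one. Each slice is a disjoint union of at most two intervals. Its size is within $5$ of $r_\ell/(pn)$, which is at most $r_\ell/N$. By \eqref{eq:random}, any two slices of this sweep have distance $O(\sqrt{(1+r_\ell/N)\log N})$.

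Bundles are only ever permuted as a whole, so each $Y_j$ consists of $n$ slices from every sweep and at most $9$ further goods. Give every agent of $C_j$ one of these slices from every sweep, and distribute the further goods arbitrarily within $C_j$. Let $Z_a$ be what agent $a$ receives in this part. Since $r_\ell\le9\cdot2^{-\ell}r_0$, for all agents $a,b$ we have
\begin{align*}
\dist(Z_a,Z_b)&\le9+\sum_\ell O\Bigl(\sqrt{(1+r_\ell/N)\log N}\Bigr)\\
&=O\Bigl(\log^{3/2}N+\sqrt{(r_0/N)\log N}\Bigr)=O\bigl(\sqrt k\log^{3/2}N\bigr).
\end{align*}

\emph{The combined allocation.}
To eliminate the envy of one agent towards another, remove at most one good from Part~1, $\rho$ goods from Part~2, and, by Observation~\ref{obs:dist}, $O(\sqrt k\log^{3/2}N)$ goods from Part~3.

To eliminate the envy of $C_i$ towards $C_j$, remove $g_j$ and at most one good of $Y_j$. The latter is chosen so that the rest of $Y_j$ is worth at most $u_i(Y_i)$ to $C_i$. By \eqref{eq:packets}, the good $g_i$ makes up for any difference in the packets. Hence the centers are EF2.
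\end{proof}

Theorem~\ref{thm:lower} shows that this value of $d$ is optimal up to the logarithmic factor. In fact, $d>\sqrt k/408$ remains necessary even if the centers disregard as many as $n\sqrt k/408$ goods.

\section{Discussion}

For additive agents and item-based potential centers, comparisons across centers have a worst-case cost of roughly $\sqrt k$ goods per agent. Either level can absorb this cost, and sharing it saves at most logarithmic factors. We close with the questions that our results leave unanswered.

\begin{enumerate}
\item \textbf{Two centers.} Theorem~\ref{thm:agents} gives $c=O(n)$ for $k=2$, but our lower bounds need at least three centers. We do not know whether two centers always admit an $\fair{1}{1}$ allocation.

\item \textbf{The remaining gaps.} The logarithm in Corollary~\ref{cor:main} enters only through (T6). A bound $\sigma(t,r)=O(\sqrt t)$ would give $c^*(n,k)=\Theta(n\sqrt k)$ with no change to our proofs. We also do not know whether EF2 can be replaced by EF1 in Theorem~\ref{thm:centers}.

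\item \textbf{Computation.} Lemma~\ref{lem:line} is topological, and Lemma~\ref{lem:packets} applies the pigeonhole principle to exponentially many sets. It would be interesting to reach the same guarantees in polynomial time.
\end{enumerate}

\end{document}
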